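# Optimizing Affine Transformations of the Loss and the Complexity of Distributionally Robust Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing the worst expected loss over an $f$-divergence ball is a standard way to protect a learned model against changes in the data distribution. In large problems one needs algorithms whose cost depends on neither the size of the dataset nor the dimension. However, the best possible cost has not been known even for convex losses and the $\chi^2$ ball, where the available bounds on the number of stochastic gradients needed for accuracy $\epsilon$ scale as $\epsilon^{-2}$ from below and $\epsilon^{-3}$ from above. Here we show that $\epsilon^{-2}$ is correct. More generally, for every $f$-divergence and every radius we determine the minimax error up to absolute constants, with no logarithmic factors, under the usual normalization of the range of the loss. Our algorithm treats the loss as the test function in a variational representation and learns an affine transformation of it together with the model, using one sample per step. Its analysis rests on the fact that the derivative along rescalings is controlled by the derivative along shifts, whatever the divergence. We also obtain the optimal dependence on the confidence level.

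## I. Introduction

Worst-case expectations over divergence neighborhoods arise in risk management [2], [3], robust optimization [4], [5] and uncertainty quantification [6]. In machine learning, their minimization is known as distributionally robust optimization (DRO). It has been used for variance regularization [7], for protecting minority subpopulations [8], and for learning under distribution shift [9]. The $\chi^2$ ball is a particularly common choice.

The robust risk is not an average over the data, so a single sample does not provide an unbiased gradient. Methods for a fixed dataset [10], [11] pay a cost that grows with the number of data points, and guarantees based on uniform convergence [9] grow with the dimension. Levy, Carmon, Duchi and Sidford [12] obtained bounds free of both quantities. Their bounds are optimal up to logarithms for the conditional value at risk (CVaR) and for the $\chi^2$ *penalty*. For the $\chi^2$ *ball* of radius $\rho$ they use $\widetilde O((1+\rho)\epsilon^{-3})$ gradients, against a lower bound of order $\rho\,\epsilon^{-2}$. To our knowledge this gap has remained open. Later work on Kullback-Leibler (KL) and Cressie-Read balls [13], [14] keeps the multiplier of the constraint above a positive threshold, and the resulting bounds deteriorate as the threshold is lowered.

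Our starting point is an idea of Birrell, Katsoulakis and Pantazis [1], developed there for the estimation of divergences. They tighten a variational objective by optimizing over a family of transformations of the test function, such as shifts and scalings, and they learn the parameters of the transformation alongside those of the test function. We let the loss play the role of the test function. The main observation is that the two generators of the affine family are not independent sources of noise: sample by sample, the derivative along rescalings is bounded in terms of the derivative along shifts. An update that measures changes of scale in relative terms can therefore learn the scale at no extra cost, however extreme its optimal value is.

The consequences include: (i) the optimal complexity $\Theta((1+\rho)\epsilon^{-2})$ for the $\chi^2$ ball, (ii) one formula for the minimax error over any $f$-divergence ball, which involves only the divergence between Bernoulli distributions, and (iii) matching bounds at high confidence. All three are attained by the same single-loop algorithm, without minibatches, multilevel estimators or a search over the multiplier.

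## II. The Complexity of Learning over $f$-Divergence Balls

### Background

Let $f:[0,\infty)\to(-\infty,\infty]$ be convex, lower semicontinuous and finite near $1$, with $f(1)=0$. Set $D_f(Q\|P)=E_P[f(dQ/dP)]$ if $Q\ll P$, and $D_f(Q\|P)=\infty$ otherwise. Subtracting a supporting line at $1$ does not change $D_f$, so we assume $f\ge0$. Then $f$ is nonincreasing on $[0,1]$ and nondecreasing on $[1,\infty)$.

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, with diameter at most $R$. The loss $\ell:\mathcal X\times\Omega\to[0,B]$ is convex in its first argument and has a subgradient $\nabla\ell$ of Euclidean norm at most $G$. Both $\ell$ and $\nabla\ell$ are measurable. Given $\rho>0$ and independent samples $\omega_1,\dots,\omega_n$ from an unknown $P$, we wish to minimize

$$
L(x)=\sup\{E_Q[\ell(x,\cdot)]:D_f(Q\|P)\le\rho\}. \tag{1}
$$

Throughout we write

$$
\phi=\ell/B,\qquad h=f/\rho,\qquad \Gamma=GR/B,\qquad L_*=\inf_{\mathcal X}L .
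$$

It is shown in [1] that the representation $D_h(Q\|P)=\sup_\psi\{E_Q[\psi]-E_P[h^*(\psi)]\}$, with $h^*$ the Legendre transform, stays exact and becomes tighter when one also optimizes over transformations of the test function. For the affine family $T_{\nu,\lambda}(\phi)=(\phi-\nu)/\lambda$, a rearrangement shows that every $Q$ in (1) satisfies

$$
E_Q[\phi]\le\nu+\lambda+\lambda E_P\big[h^*(T_{\nu,\lambda}(\phi))\big],\qquad \nu\in\mathbb R,\ \lambda>0. \tag{2}
$$

The infimum of the right-hand side is the classical dual form of the robust risk [3]–[5]. The version we need is proved in Lemma 3.

### Theoretical Results

The divergence enters our bounds only through the largest mass that the ball can place on an event of probability $p$. Define

$$
g(p)=\max\{q:D_f(\mathrm{Ber}(q)\|\mathrm{Ber}(p))\le\rho\},\qquad
\kappa(m)=\sup_{0<p\le1}\frac{g(p)}{\max\{1,\sqrt{mp}\}} . \tag{3}
$$

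We have $g(0)=0$ and $g(1)=1$. Hence $\kappa(m)=1$ for $m\le1$, and $m^{-1/2}\le\kappa(m)\le1$ for $m\ge1$.

The algorithm has one real parameter $m$, an effective sample size, with $1\le m\le n/\max\{1,\Gamma^2\}$. Put

$$
\kappa=\kappa(m),\qquad M=m\kappa,\qquad \gamma=\frac1{4n\kappa}. \tag{4}
$$

Note that $M\ge M\kappa\ge1$ and $\gamma\le\gamma M\le1/4$. Start from any $x_1\in\mathcal X$, the shift $\nu_1=1$ and the scale $\eta_1=1$. For $t=1,\dots,n$ compute

$$
\begin{aligned}
w_t&=\operatorname*{argmax}_{0\le w\le M}\big\{w\,\eta_t\,(\phi(x_t,\omega_t)-\nu_t)-h(w)\big\},\\
x_{t+1}&=\Pi_{\mathcal X}\big(x_t-\gamma R^2\,w_t\nabla\phi(x_t,\omega_t)\big),\\
\nu_{t+1}&=\nu_t+\gamma\,(w_t-1),\\
\eta_{t+1}&=\max\big\{1,\ \eta_t+\gamma\,(1-h(w_t))\big\}.
\end{aligned} \tag{5}
$$

Here $\Pi_{\mathcal X}$ is the Euclidean projection. We take the smallest maximizer, which is a monotone, and hence measurable, function of the transformed loss. The output is

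$$
\bar x=\frac{2}{n(n+1)}\sum_{t=1}^n t\,x_t. \tag{6}
$$

The following is our main result. It is proved in Section V.

**Theorem 1.** *Let $f$ and $\rho$ be arbitrary and let $m=n/\max\{1,\Gamma^2\}$.*

*(a) For every problem as above, the output (6) satisfies*

$$
E[L(\bar x)]-L_*\le256\,B\,\kappa(m). \tag{7}
$$

*If $m<1$, every point of $\mathcal X$ satisfies this bound.*

*(b) There exist $\Omega$, $\mathcal X$ and $\ell$ as above such that every estimator $\widehat x$ based on $n$ samples, randomized or not, satisfies for some $P$*

$$
E[L(\widehat x)]-L_*\ge\tfrac17\min\{B,GR\}\,\kappa(m). \tag{8}
$$

To express this in terms of the number of gradients, define

$$
\Lambda(\zeta)=\sup\{g(p)^2/p:\ g(p)>\zeta\},\qquad 0<\zeta<1. \tag{9}
$$

By (3), $\kappa(m)\le\zeta$ holds exactly when $m\ge\Lambda(\zeta)/\zeta^2$. This gives the next statement.

**Corollary 1.** *Let $B\le GR$ and $\epsilon<B/7$. The least number $n(\epsilon)$ of stochastic loss and subgradient evaluations that guarantees expected error at most $\epsilon$ satisfies*

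$$
\Big(\frac{GR}{7\epsilon}\Big)^2\Lambda\Big(\frac{7\epsilon}{B}\Big)\ \le\ n(\epsilon)\ \le\ \Big\lceil\Big(\frac{256\,GR}{\epsilon}\Big)^2\Lambda\Big(\frac{\epsilon}{256B}\Big)\Big\rceil. \tag{10}
$$

Several comments are in order.

(i) Ordinary stochastic convex optimization costs $\Theta(G^2R^2/\epsilon^2)$ gradients, so $\Lambda$ is the price of robustness.

(ii) The estimator in (8) knows $\ell$ and has unlimited computation, while (5) uses each sample once. Sample complexity and gradient complexity therefore obey the same bounds.

(iii) The bounds (7) and (8) agree up to an absolute constant when $B=O(GR)$, which is the normalization used in [12]. Both remain valid for $B\gg GR$, but we do not determine the minimax error in that regime. We have not optimized the constants.

(iv) The proof of (7) is unchanged if $\kappa(m)$ is replaced by any number in $[\kappa(m),1]$, so an upper estimate is enough to run the algorithm.

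(v) Several ingredients are known from other settings. The scale update is mirror descent on $\lambda=1/\eta$ with the logarithmic barrier, as used in online learning [15], [16]. Bounding an accumulated constraint violation by the displacement of its multiplier is standard in constrained online optimization [17], [18]. Capping the weights is a form of truncated importance sampling [19]. The iterate-dependent comparators in Lemma 6 are inspired by the analysis of last iterates [20], [21]. Our contribution is the set of estimates in Lemmas 1, 2, 4 and 6, which make these tools give the optimal rate for every $f$.

### New Derivations of Known Bounds

The calculations for this subsection and the next are in Appendix A. We assume $B\le GR$ and $\epsilon<B/7$.

1. *CVaR at level $\beta\in(0,1)$:* Here $f=0$ on $[0,1/\beta]$ and $f=\infty$ elsewhere, and $\Lambda\equiv1/\beta$. Thus $n(\epsilon)=\Theta(G^2R^2/(\beta\epsilon^2))$. This recovers the result of [12] without its logarithmic factors. The updates of $x$ and $\nu$ reduce to stochastic subgradient steps on the objective of [2].

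2. *Statistical lower bounds for $\alpha$-divergences:* For $f_\alpha(u)=(u^\alpha-1)/(\alpha(\alpha-1))$ with $\alpha>1$, the right-hand side of (8) has order $n^{-\min\{1/2,\,1-1/\alpha\}}$. These are the exponents found by Duchi and Namkoong [9], whose upper bounds depend on the covering numbers of the model.

### New Complexity Bounds

1. *The $\chi^2$ ball:* For $f(u)=(u-1)^2/2$ we have $\Lambda\equiv1+2\rho$, and so

$$
n(\epsilon)=\Theta\big((1+\rho)\,G^2R^2/\epsilon^2\big).
$$

   This closes the gap left in [12]. The weight $w_t$ is simply $1+\rho\,\eta_t(\phi(x_t,\omega_t)-\nu_t)$ clipped to $[0,M]$.

2. *$\alpha$-Divergences:* Let $c=1+\alpha(\alpha-1)\rho$. For $\alpha\ge2$ we have $\Lambda\equiv c^{1/(\alpha-1)}$, and hence $n(\epsilon)=\Theta(c^{1/(\alpha-1)}G^2R^2/\epsilon^2)$ with absolute constants. For $1<\alpha<2$,

$$
n(\epsilon)=\Theta_{\alpha,\rho}\big(\Gamma^2\,(B/\epsilon)^{\alpha/(\alpha-1)}\big).
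$$

   The statistical exponents of [9] are therefore attained in one pass and in any dimension.

3. *The KL ball:* For $f(u)=u\log u$ we have $\zeta e^{\rho/\zeta}\le\Lambda(\zeta)\le e^{1+\rho/\zeta}$. As $\epsilon\to0$, the complexity is $\Gamma^2\exp(\Theta(\rho B/\epsilon))$.

4. *Learnability:* $n(\epsilon)$ is finite for every $\epsilon>0$ if and only if $f(u)/u\to\infty$. For Hellinger and total variation balls the minimax error has a positive limit, and Theorem 1 identifies it up to an absolute constant.

## III. Derivatives Along the Family of Transformations

Let $\mathcal Z=\mathcal X\times[-\frac14,\frac54]\times(0,1]$. For $z=(x,\nu,\lambda)\in\mathcal Z$ define

$$
\begin{aligned}
K(z,w;\omega)&=w\,\phi(x,\omega)+\nu(1-w)+\lambda(1-h(w)),\\
H(z;\omega)&=\max_{0\le w\le M}K(z,w;\omega),\qquad H(z)=E_P[H(z;\omega)].
\end{aligned} \tag{11}
$$

The objective functional $H$ is the right-hand side of (2), with the Legendre transform restricted to $[0,M]$. For each $w\ge0$ with $h(w)<\infty$ the function $K$ is convex in $z$, and hence so is $H$. If $w$ attains the maximum at $(z,\omega)$, then a subgradient of $H(\cdot\,;\omega)$ at $z$ is

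$$
\big(w\nabla\phi(x,\omega),\ 1-w,\ 1-h(w)\big). \tag{12}
$$

The last component is the obstacle to a standard analysis. Take the $\chi^2$ ball with $\rho=1/2$, so that $h(w)=(w-1)^2$. Let $\phi$ be the indicator of an event of probability $p\le1/2$. The worst-case weight equals $1+\sqrt{(1-p)/p}$ on this event and satisfies

$$
E_P[w^2]=2,\qquad E_P[h(w)^2]\ge(1-p)^2/p.
$$

For $p=1/n$ the derivative in $\lambda$ has variance of order $n$, even at the optimal transformation. The derivative along the scaling group, $\lambda\,\partial_\lambda$, behaves much better.

**Lemma 1.** *Let $z\in\mathcal Z$, let $w$ attain the maximum in (11), and put $v=\max\{w,1\}$. Then*

$$
0\le\lambda h(w)\le(w-1)(\phi(x,\omega)-\nu)\le\tfrac54|w-1|. \tag{13}
$$

*In particular, $|1-w|\le v$ and $|\lambda(1-h(w))|\le\frac54v$.*

*Proof.* The middle inequality is a rearrangement of $K(z,w;\omega)\ge K(z,1;\omega)$. The last one holds because $|\phi-\nu|\le5/4$. Finally, $|\lambda(1-h(w))|\le\max\{\lambda,\lambda h(w)\}$ and $\lambda\le1$. ∎

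Call a random variable $w\ge0$ *admissible* if $E[w]=1$ and $E[h(w)]\le1$. The admissible functions on $(\Omega,P)$ are the densities of the measures in (1). The weight used in a given round can be far from admissible, because the transformation lags behind the model. The next lemma shows that the weights are nevertheless close to admissible on average over time. Write

$$
\lambda_t=1/\eta_t,\qquad z_t=(x_t,\nu_t,\lambda_t),\qquad r_t=\gamma\lambda_t(1-h(w_t)),
$$

so that $\eta_{t+1}=\max\{1,\eta_t(1+r_t)\}$.

**Lemma 2.** *On every sample path, $z_t\in\mathcal Z$ and $-\frac5{16}\le r_t\le\frac14$ for all $t$. Moreover,*

$$
\frac1n\sum_{t=1}^nw_t\le1+\kappa,\qquad\frac1n\sum_{t=1}^nh(w_t)\le7. \tag{14}
$$

*Proof.* Suppose $z_t\in\mathcal Z$. The shift changes by at most $\gamma M\le1/4$ in one step. By (13), it cannot increase when $\nu_t>1$ and it cannot decrease when $\nu_t<0$. Hence $z_{t+1}\in\mathcal Z$. The bounds on $r_t$ follow from (13), since $|w_t-1|\le M$ and $\gamma M\le1/4$.

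Summing the shift updates gives

$$
\gamma\sum_{t=1}^n(w_t-1)=\nu_{n+1}-1\le\tfrac14,
$$

which is the first claim in (14). Since $|w-1|=(w-1)+2(1-w)_+$, it also gives $\frac1n\sum_t|w_t-1|\le\kappa+2\le3$.

Next we show that in every round

$$
\eta_{t+1}-\eta_t\le\gamma\big(1-h(w_t)+2|w_t-1|\big).
$$

This is immediate if $\eta_t(1+r_t)\ge1$. Otherwise $\eta_t<16/11$, and (13) gives $h(w_t)\le2|w_t-1|$. The right-hand side is then positive, while $\eta_{t+1}=1\le\eta_t$. Summing over $t$ and using $\eta_{n+1}\ge\eta_1$ yields $\frac1n\sum_th(w_t)\le1+2\cdot3$. ∎

## IV. Bias and Variance of the Capped Objective

By Jensen's inequality on an event $A$ and on its complement, every admissible $w$ on any probability space satisfies

$$
E[w1_A]\le g(\Pr(A))\le\kappa\max\big\{1,\sqrt{m\Pr(A)}\big\}. \tag{15}
$$

We use this inequality to bound both the bias caused by the cap $M$ and the second moment of the weights.

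### Bias

Define $L_M(x)=\sup\{E_P[w\phi(x,\cdot)]:w\text{ admissible},\ w\le M\}$.

**Lemma 3.** *For every $x\in\mathcal X$,*

$$
\frac{L(x)}B-\kappa\ \le\ L_M(x)=\inf_{(\nu,\lambda):\,(x,\nu,\lambda)\in\mathcal Z}H(x,\nu,\lambda)\ \le\ \frac{L(x)}B. \tag{16}
$$

*Proof.* Let $\mathcal W$ be the convex set of measurable $w:\Omega\to[0,M]$ with $E[h(w)]<\infty$. We first show that every $w\in\mathcal W$ satisfies

$$
E[w\phi]-(E[w]-1)_+-(E[h(w)]-1)_+\le L_M(x). \tag{17}
$$

If $E[w]\ge1$ let $w'=w-\theta(w-1)_+$, and otherwise let $w'=w+\theta(1-w)_+$. In each case choose $\theta\in[0,1]$ so that $E[w']=1$. Values have only moved toward $1$, so $h(w')\le h(w)$. Since $0\le\phi\le1$, we also have $E[w'\phi]\ge E[w\phi]-(E[w]-1)_+$.

Now let $c=\max\{1,E[h(w')]\}$ and $w''=w'/c+1-1/c$. By convexity $w''$ is admissible. It is bounded by $M$, and $E[w''\phi]\ge E[w'\phi]/c\ge E[w'\phi]-(c-1)$. This proves (17).

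An admissible $w\le M$ has $E[K(z,w;\omega)]\ge E[w\phi]$, and therefore $H(z)\ge L_M(x)$. For the reverse inequality we use Fan's minimax theorem [22]: a minimum and a supremum of a real function may be exchanged if it is continuous and convex in the first variable on a compact convex set, and concave in the second variable on a convex set. Apply it to $E[K]$ with $(\nu,\lambda)\in[0,1]\times[\epsilon_0,1]$ and $w\in\mathcal W$. The supremum over $w$ equals $H$, because the pointwise maximizer lies in $\mathcal W$ by (13). The minimum over $(\nu,\lambda)$ exceeds the left-hand side of (17) by at most $\epsilon_0$. Letting $\epsilon_0\to0$ proves the equality in (16).

The upper bound in (16) is clear. For the lower bound, let $w$ be admissible, $A=\{w>M\}$ and $p=P(A)$. If $p>0$, then (15) gives $m\kappa p<\kappa\max\{1,\sqrt{mp}\}$, which forces $mp<1$. Hence $E[w1_A]\le\kappa$ in all cases. Applying (17) to $\min\{w,M\}$, for which both penalties vanish, gives $L_M(x)\ge E[w\phi]-\kappa$. ∎

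### Variance

Integrating the tail bound contained in (15) would lose a logarithmic factor. We avoid this by applying (15) to a different admissible variable for each value of the weight.

**Lemma 4.** *If a random variable $w\in[0,M]$ satisfies $E[w]\le1+\kappa$ and $E[h(w)]\le7$, then*

$$
E[\max\{w,1\}^2]\le17M\kappa .
$$

*Proof.* Let $\mu_+=E[(w-1)_+]$ and $\mu_-=E[(1-w)_+]$. If $\mu_+\le2\kappa$, the inequality $\max\{w,1\}^2\le1+2M(w-1)_+$ gives the bound $1+4M\kappa\le5M\kappa$.

Otherwise $\mu_-\ge\mu_+-\kappa>\mu_+/2$. Put $k=E[(1+h(w))1_{w<1}]/\mu_-$. For $u\in(1,M]$ with $h(u)<\infty$, let

$$
p=\frac1{1+h(u)+k(u-1)}.
$$

Consider the measure consisting of an atom of mass $p$ at $u$, plus $p(u-1)/\mu_-$ times the law of $w$ restricted to $[0,1)$. Under this measure the function $y\mapsto y-1$ has integral $0$, and $1+h$ has integral $1$. In particular, its total mass and the integral of $h$ are both at most $1$. Placing the missing mass at $1$ produces the law of an admissible variable.

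By (15), $pu\le\kappa\max\{1,\sqrt{mp}\}$. If $mp\le1$, then $pu^2\le\kappa u\le M\kappa$. If $mp>1$, squaring gives $pu^2\le m\kappa^2=M\kappa$. In both cases

$$
u^2\le M\kappa\,\big(1+h(u)+k(u-1)\big).
$$

Substitute $u=w$ and integrate over $\{w>1\}$. Since $k\mu_+\le2E[(1+h(w))1_{w<1}]$, we obtain

$$
E[w^21_{w>1}]\le2M\kappa\,E[1+h(w)]\le16M\kappa .
$$

The event $\{w\le1\}$ contributes at most $1\le M\kappa$. ∎

By (14), Lemma 4 applies to the empirical distribution of $w_1,\dots,w_n$. With $v_t=\max\{w_t,1\}$, we conclude that on every sample path

$$
\gamma^2\sum_{t=1}^nv_t^2\le17\gamma^2nM\kappa=\frac{17m}{16n}\le\frac{17}{16\max\{1,\Gamma^2\}}. \tag{18}
$$

### Confidence

The same variance estimate leads to an optimal deviation bound. Only the parameter $m$ has to be changed.

**Theorem 2.** *Let $0<\delta<1/16$ and $m=n/\max\{1,\Gamma^2,\log(1/\delta)\}$.*

*(a) With probability at least $1-\delta$, the output (6) satisfies $L(\bar x)-L_*\le6000\,B\,\kappa(m)$. If $m<1$, every point of $\mathcal X$ satisfies this bound.*

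*(b) There exist $\Omega$, $\mathcal X$ and $\ell$ such that, for every estimator $\widehat x$, there is a $P$ under which $L(\widehat x)-L_*\ge\frac1{17}\min\{B,GR\}\,\kappa(m)$ with probability greater than $\delta$.*

The proof is in Appendix B. For the $\chi^2$ ball, with $B\le GR$ and $\epsilon<B/17$, the resulting complexity is

$$
\Theta\Big((1+\rho)\,\frac{G^2R^2+B^2\log(1/\delta)}{\epsilon^2}\Big).
$$

## V. Proof of Theorem 1

The two lemmas of this section hold on every sample path and for every $m$ allowed in (4). Relative changes of scale are measured by

$$
D(\lambda,\lambda')=\frac\lambda{\lambda'}-1-\log\frac\lambda{\lambda'}\ge0 .
$$

**Lemma 5.** *For all $1\le i\le j\le n+1$ and all $z=(x,\nu,\lambda)\in\mathcal Z$,*

$$
\gamma\sum_{t=i}^{j-1}\big[H(z_t;\omega_t)-H(z;\omega_t)\big]+D(\lambda,\lambda_j)\le D(\lambda,\lambda_i)+4.4 . \tag{19}
$$

*Proof.* We treat the three components of the subgradient (12) in turn. The projection is nonexpansive and $R\|\nabla\phi\|\le\Gamma$, so

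$$
\gamma w_t\langle\nabla\phi(x_t,\omega_t),x_t-x\rangle\le\frac{\|x_t-x\|^2-\|x_{t+1}-x\|^2}{2R^2}+\frac{\gamma^2\Gamma^2v_t^2}2.
$$

Similarly,

$$
\gamma(1-w_t)(\nu_t-\nu)\le\frac{(\nu_t-\nu)^2-(\nu_{t+1}-\nu)^2}2+\frac{\gamma^2v_t^2}2.
$$

For the scale, put $\widetilde\eta=\eta_t(1+r_t)>0$. Direct substitution gives

$$
\gamma(1-h(w_t))(\lambda_t-\lambda)=D(\lambda,\lambda_t)-D(\lambda,1/\widetilde\eta)+r_t-\log(1+r_t).
$$

The map $\eta\mapsto\lambda\eta-\log\eta$ is nonincreasing on $(0,1]$ because $\lambda\le1$. Hence $D(\lambda,\lambda_{t+1})\le D(\lambda,1/\widetilde\eta)$. Since $r_t\ge-1/2$, Lemma 1 gives

$$
r_t-\log(1+r_t)\le r_t^2\le\tfrac{25}{16}\gamma^2v_t^2.
$$

Add the three estimates, use the subgradient inequality, and sum over $t$. The telescoping squares contribute at most $\frac12+\frac98$. By (18), the terms containing $v_t^2$ contribute at most $\frac{17}{16}(\frac12+\frac12+\frac{25}{16})$. The total is less than $4.4$. ∎

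Applying (19) once with $i=1$ would cost $D(\lambda,1)\approx\log(1/\lambda)$, which is unbounded. We remove this cost in two steps. First, $\lambda_t$ cannot fall far below the multiplier of a nearly optimal point. Second, the comparator can be moved slightly toward the current iterate.

Fix any $z^\circ=(x^\circ,\nu^\circ,\lambda^\circ)\in\mathcal Z$. Let $\tau$ be the first $t$ with $\lambda_t\le\lambda^\circ$, with $\tau=\infty$ if there is none. For $s=1,\dots,n$ define

$$
z^{(s)}=\Big(1-\frac s{2n}\Big)z^\circ+\frac s{2n}z_s\in\mathcal Z,\qquad
N_s=\sum_{t<s}1_{\tau\le t}\big[H(z_t;\omega_t)-H(z^\circ;\omega_t)\big].
$$

**Lemma 6.** *We have*

$$
\sum_{t=1}^n\Big[\frac tnH(z_t;\omega_t)-\frac1n\sum_{s=1}^tH(z^{(s)};\omega_t)\Big]+\frac2n\sum_{s=1}^nN_s\le63.6\,n\kappa . \tag{20}
$$

*Proof.* We first show that

$$
\lambda^\circ/\lambda_s\le10.3-2\gamma N_s. \tag{21}
$$

If $\tau>s$, the left-hand side is less than $1$ and $N_s=0$. Suppose $\tau\le s$. Since $\lambda_1=1\ge\lambda^\circ$ and $\eta_{t+1}\le\frac54\eta_t$, we have $1\le\lambda^\circ/\lambda_\tau\le\frac54$. Thus $D(\lambda^\circ,\lambda_\tau)\le\frac1{32}$. Lemma 5 with $i=\tau$ and $j=s$ gives

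$$
D(\lambda^\circ,\lambda_s)\le4.4+\tfrac1{32}-\gamma N_s.
$$

The elementary inequality $y\le2(y-1-\log y)+2\log2$ now yields (21).

The last coordinate $\lambda^{(s)}$ of $z^{(s)}$ satisfies $\frac s{2n}\le\lambda^{(s)}/\lambda_s\le\lambda^\circ/\lambda_s+\frac12$. By (21),

$$
D(\lambda^{(s)},\lambda_s)\le9.8-2\gamma N_s+\log(2n/s).
$$

Lemma 5 with $i=s$, $j=n+1$ and $z=z^{(s)}$ therefore gives

$$
\sum_{t=s}^n\big[H(z_t;\omega_t)-H(z^{(s)};\omega_t)\big]+2N_s\le\frac{14.2+\log(2n/s)}\gamma .
$$

Average over $s$. Since $\frac1n\sum_s\log(2n/s)\le1+\log2<1.7$ and $1/\gamma=4n\kappa$, the result is (20). ∎

*Proof of Theorem 1(a).* Let $H_*=\inf_{\mathcal Z}H$ and $\Delta(z)=H(z)-H_*\ge0$, and put

$$
\Sigma=\sum_{t=1}^n\frac tn\Delta(z_t).
$$

Lemma 3 gives $L(x_t)/B\le H(z_t)+\kappa$ and $H_*\le L_*/B$. By the convexity of $L$,

$$
\frac{L(\bar x)-L_*}B\le\frac{2\Sigma}n+\kappa. \tag{22}
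$$

By the convexity and nonnegativity of $\Delta$,

$$
\sum_{t=1}^n\frac1n\sum_{s=1}^t\Delta(z^{(s)})\le\sum_{s=1}^n\Delta(z^{(s)})\le n\Delta(z^\circ)+\frac\Sigma2. \tag{23}
$$

For $s\le t$, the points $z_t$ and $z^{(s)}$ and the event $\{\tau\le t\}$ are determined by $\omega_1,\dots,\omega_{t-1}$. The functions $H(z;\omega)$ are uniformly bounded. When taking expectations in (20), we may therefore replace each $H(\cdot\,;\omega_t)$ by $H(\cdot)$, and then by $\Delta(\cdot)$, since $H_*$ cancels. In particular $E[N_s]\ge-n\Delta(z^\circ)$. Using (23), we find

$$
\tfrac12E[\Sigma]\le63.6\,n\kappa+3n\Delta(z^\circ).
$$

The algorithm does not depend on $z^\circ$, so we may let $\Delta(z^\circ)\to0$. Then (22) gives $E[L(\bar x)]-L_*\le255.4\,B\kappa$. ∎

*Proof of Theorem 1(b).* We place the familiar construction with unobserved coordinates inside an event of probability $p\in(0,1]$. Let

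$$
d=\lceil2np\rceil,\qquad a=\frac R{2\sqrt d},\qquad b_d=\min\Big\{B,\frac{GR}{\sqrt d}\Big\}.
$$

Take $\mathcal X=[-a,a]^d$ and $\Omega=\{0\}\cup(\{1,\dots,d\}\times\{\pm1\})$, with

$$
\ell(x,0)=0,\qquad \ell(x,(i,y))=\frac{b_d}2\Big(1-\frac{yx_i}a\Big).
$$

The assumptions on the diameter, range and subgradients hold. For $\sigma\in\{\pm1\}^d$, let $P_\sigma$ give mass $1-p$ to $0$ and mass $p/d$ to each $(i,\sigma_i)$.

Under $P_\sigma$ the point $x=a\sigma$ has zero loss almost surely, so $L_*=0$. The measure with mass $1-g(p)$ at $0$ and mass $g(p)/d$ at each $(i,\sigma_i)$ belongs to the ball. Hence

$$
L(\widehat x)\ge g(p)\,b_d\,U,\qquad U=\frac1{2d}\sum_{i=1}^d\Big(1-\frac{\sigma_i\widehat x_i}a\Big)\in[0,1]. \tag{24}
$$

Draw $\sigma$ uniformly. Each index $i$ is absent from the sample with probability at least $1-np/d\ge1/2$. Given that it is absent, $\sigma_i$ is uniform and independent of $\widehat x$. Thus $E[U]\ge1/4$.

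Let $b=\min\{B,GR\}$, so that $GR=b\max\{1,\Gamma\}$. Since $d/\max\{1,\Gamma^2\}\le2mp+1\le3\max\{1,mp\}$, we have

$$
b_d\ge\frac{b}{\sqrt3\,\max\{1,\sqrt{mp}\}}. \tag{25}
$$

Because $4\sqrt3<7$, choosing $p$ so that the ratio in (3) is close enough to its supremum proves (8) for some $\sigma$. ∎

## Appendix A. Computation of $\Lambda$ for Specific Divergences

We repeatedly use the following consequence of (9): if $q>\zeta$ and $D_f(\mathrm{Ber}(q)\|\mathrm{Ber}(p))\le\rho$, then $\Lambda(\zeta)\ge q^2/p$.

**1.** For CVaR, $g(p)=\min\{1,p/\beta\}$. Hence $g(p)^2/p\le1/\beta$, with equality at $p=\beta$, where $g=1$.

**2.** For $f_\alpha$ the constraint reads

$$
q^\alpha p^{1-\alpha}+(1-q)^\alpha(1-p)^{1-\alpha}\le c=1+\alpha(\alpha-1)\rho .
$$

Dropping the second term gives $q^2/p\le c^{1/(\alpha-1)}q^{(\alpha-2)/(\alpha-1)}$. For $\alpha\ge2$ this is at most $c^{1/(\alpha-1)}$, and equality holds at $q=1$, $p=c^{-1/(\alpha-1)}$. The case $\alpha=2$ is the $\chi^2$ ball.

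For $1<\alpha<2$ and $q>\zeta$, choose $p$ by $p^{\alpha-1}=q^\alpha/(c-1+q)$. Then $p\le q$, so the second term of the constraint is at most $1-q$ and the constraint holds. Letting $q\downarrow\zeta$, we obtain

$$
(c-1)^{\frac1{\alpha-1}}\,\zeta^{-\frac{2-\alpha}{\alpha-1}}\le\Lambda(\zeta)\le c^{\frac1{\alpha-1}}\,\zeta^{-\frac{2-\alpha}{\alpha-1}} .
$$

**3.** For $q\ge p$, the KL divergence between $\mathrm{Ber}(q)$ and $\mathrm{Ber}(p)$ lies between $q\log(q/p)-q$ and $q\log(q/p)$. The lower estimate shows that a feasible pair has $q^2/p\le qe^{1+\rho/q}$. The upper estimate shows that $p=qe^{-\rho/q}$ is feasible. The stated bounds on $\Lambda$ follow.

**4.** Suppose $f(u)/u\to\infty$. If $q=g(p)>\zeta$ and $u=q/p$, then $pf(u)\le\rho$, so $f(u)/u\le\rho/\zeta$. This bounds $u$, and hence $\Lambda(\zeta)<\infty$.

Otherwise, convexity gives $f(u)\le Cu$ for $u\ge1$ and some $C$. For $0<p\le q$ the Bernoulli divergence is then at most $Cq+f(1-q)$, which is at most $\rho$ for small $q>0$. Letting $p\to0$ gives $\Lambda(\zeta)=\infty$ for $\zeta<q$.

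## Appendix B. Bounds at High Confidence

We keep the notation of Section V. The first step is to bound the second moment of the objective by its suboptimality.

**Lemma 7.** *For every $z\in\mathcal Z$, we have $0\le H(z;\omega)\le4M$ and*

$$
E_P[H(z;\omega)^2]\le272M\kappa+8M\Delta(z).
$$

*Proof.* We can write $K=\phi+\lambda+(w-1)(\phi-\nu)-\lambda h(w)$. This is at most $4\max\{w,1\}$, and it is nonnegative at $w=1$. The first claim follows.

Let $w\le M$ be admissible, $v=\max\{w,1\}$, and $J=H(z;\omega)-K(z,w(\omega);\omega)\ge0$. Then $E[J]\le H(z)-E[w\phi]$. From $H(z;\omega)\le4v+J$ we get

$$
H(z;\omega)^2\le4vH(z;\omega)+4MJ\le\tfrac12H(z;\omega)^2+8v^2+4MJ.
$$

Take expectations and apply Lemma 4. Then let $E[w\phi]$ approach $L_M(x)$, which is at least $H_*$ by Lemma 3. ∎

*Proof of Theorem 2(a).* Consider finite mixtures

$$
Y_t=\sum_jc_{t,j}H(y_{t,j};\omega_t),\qquad c_{t,j}\ge0,\quad\sum_jc_{t,j}\le1,
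$$

where the coefficients and the points $y_{t,j}\in\mathcal Z$ are determined by $\omega_1,\dots,\omega_{t-1}$. Write $E_t$ for the expectation given these samples, and $\bar\Delta_t=\sum_jc_{t,j}\Delta(y_{t,j})$. By Lemma 7 and Jensen's inequality, $E_t[Y_t^2]\le272M\kappa+8M\bar\Delta_t$. Since $e^y\le1+y+y^2$ for $|y|\le1$,

$$
E_t\exp\Big(\pm\frac{Y_t-E_tY_t}{64M}\Big)\le\exp\Big(\frac{5\kappa+\bar\Delta_t/8}{64M}\Big).
$$

Our choice of $m$ ensures $64M\log(4/\delta)\le128\,n\kappa$. For either sign, the maximal inequality for nonnegative supermartingales shows that, with probability at least $1-\delta/4$,

$$
\pm\sum_{t\le s}(Y_t-E_tY_t)\le\frac18\sum_{t\le s}\bar\Delta_t+133\,n\kappa\qquad\text{for all }s\le n.
$$

Suppose $Y_t$ and $Y_t'$ are two such sequences whose coefficients have the same sum in each round. Then $E_t[Y_t-Y_t']=\bar\Delta_t-\bar\Delta_t'$, and with probability at least $1-\delta/2$,

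$$
\sum_{t\le s}(Y_t-Y_t')\ge\frac78\sum_{t\le s}\bar\Delta_t-\frac98\sum_{t\le s}\bar\Delta_t'-266\,n\kappa\qquad\text{for all }s\le n. \tag{26}
$$

Choose $z^\circ$ with $\Delta(z^\circ)\le\kappa$. Applied to the summands of $N_s$, (26) gives $N_s\ge-268\,n\kappa$ for all $s$. Applied to the first sum in (20), and combined with (23), it shows that this sum is at least $\frac5{16}\Sigma-268\,n\kappa$. Both conclusions hold with probability at least $1-\delta$. On that event, (20) gives $\frac5{16}\Sigma\le868\,n\kappa$, and (22) completes the proof. ∎

*Proof of Theorem 2(b).* Let $b=\min\{B,GR\}$. If $\log(1/\delta)\le\max\{1,\Gamma^2\}$, use the construction of Theorem 1(b). From $U\in[0,1]$ and $E[U]\ge1/4$ we get $\Pr(U\ge1/8)\ge1/7>\delta$. The claim follows from (24), (25) and $8\sqrt3<17$.

Otherwise $m=n/\log(1/\delta)$, and we use a two-point argument of the kind in [9]. Let $m'=\max\{1,m\}$, so that $\kappa(m')=\kappa(m)$. Fix $p\in(0,1]$ and put

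$$
\theta=\arcsin\sqrt p,\qquad k=\lceil2\theta\sqrt{m'}\rceil\le(1+\pi)\max\{1,\sqrt{m'p}\},\qquad p_j=\sin^2(j\theta/k).
$$

Since $g(p_0)=0$ and $p_k=p$, some $j$ satisfies $\xi:=g(p_{j+1})-g(p_j)\ge g(p)/k$. Let $\bar q$ be the midpoint of these two values. Take $\mathcal X=[0,R]$, $\Omega=\{0,1\}$ and

$$
\ell(x,\omega)=b\Big[\frac xR\,\omega+\Big(1-\frac xR\Big)\bar q\Big].
$$

The error of $x$ equals $b\xi(1-x/R)/2$ under $\mathrm{Ber}(p_j)$ and $b\xi x/(2R)$ under $\mathrm{Ber}(p_{j+1})$. It is therefore at least $b\xi/4$ on $\{x\le R/2\}$ in the first case, and on the complement in the second.

The Hellinger affinity of the two Bernoulli laws is $\cos(\theta/k)$. The two error probabilities of any test sum to at least half the squared affinity of the $n$-fold products. This quantity is

$$
\tfrac12\cos^{2n}(\theta/k)\ge\tfrac12\Big(1-\frac1{4m'}\Big)^n\ge\tfrac12e^{-n/(2m')}\ge\tfrac12\sqrt\delta>2\delta .
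$$

Under one of the two laws, the error is thus at least $b\,g(p)/(4k)$ with probability greater than $\delta$. Since $4(1+\pi)<17$, a suitable choice of $p$ gives the claim. ∎
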